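# SYNTHESIS OF ASYNCHRONOUS BOOLEAN PROGRAMS FROM I-O DATA: BOUNDS FOR GENETIC NETWORKS WITH FIXED PRIORITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Charney, Cohen and Rizk synthesize a synchronous Boolean program with $n$ variables and maximum in-degree $k$ from $O(n^{\lceil k/2\rceil})$ preselected input-output pairs. We show how far such results can extend to asynchronous programs, in which the assignments are examined in a fixed order and only the first change is carried out. Preselected inputs must then include all $2^n$ states. For adaptively chosen inputs and fixed $k\ge 2$, the number of pairs required is $\Theta(n^{k+1})$ if the order is unknown. If the order is known, $O(n^k)$ pairs suffice to verify any program, yet every deterministic synthesis algorithm needs $n^{k+1/(2k+2)-o(1)}$ pairs in the worst case. We also give a deterministic algorithm for a known order that uses $n^{k+2/(k+1)+o(1)}$ pairs. The exponent for deterministic synthesis with a known order thus lies strictly between $k$ and $k+1$, and exceeds $k$ by $\Theta(1/k)$. All bounds count pairs, not computing time.

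## 1. INTRODUCTION

We study programs $P$ made of $n$ assignments $x_i'\leftarrow f_i(\mathbf x)$, where each Boolean function $f_i$ has at most $k$ essential variables. Such a program models a genetic network in which each gene has at most $k$ regulators. Our programs are *asynchronous*: the assignments are examined in a fixed order, and a step ends as soon as one of them changes its variable. The question is: *How many input-output (I-O) pairs must be observed in order to synthesize $P$?*

For synchronous programs, Charney, Cohen and Rizk [5] use discrete Jacobians to select $O(n^{\lceil k/2\rceil})$ inputs that suffice. They point out that many biologists prefer asynchronous models. In their last section they describe the early exit from the list of assignments, and they remark that asynchronous programs are much harder to infer. We quantify this remark.

Inputs selected in advance give no saving at all (Proposition 2.1), so we let each input depend on the earlier outputs. Let $\mathfrak U(n,k)$ be the worst-case number of pairs used by the best deterministic algorithm when the order of the assignments is unknown. Let $\mathfrak K(n,k)$ be the same quantity when the order is known. For fixed $k\ge2$ we prove

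$$\mathfrak U(n,k)=\Theta(n^{k+1}) \tag{1}$$

and

$$n^{k+\frac1{2k+2}-o(1)}\ \le\ \mathfrak K(n,k)\ \le\ n^{k+\frac2{k+1}+o(1)}. \tag{2}$$

Both lower bounds already hold for deciding whether the network has a stationary state. The lower bound in (1) also holds for randomized algorithms, even if all $n+1$ pairs of a Jacobian are counted as a single experiment.

Our main contribution is (2). When the order is known, every program is singled out by $O(n^k)$ of its pairs. The lower bound therefore cannot come from one program that is hard to confirm. It comes from an adversary that forces the same candidate functions to be tested again and again. The upper bound shows that knowing the order nevertheless saves a polynomial factor.

Sections 2 and 3 set up the model and two representations used in the proofs, and Section 4 reviews related work. Section 5 proves (1), and Section 6 treats verification. The lower bound in (2) occupies Sections 7 and 8, and the algorithm for the upper bound is in Section 9. Section 10 collects the results and Section 11 discusses their scope.

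## 2. ASYNCHRONICITY AND PRIORITIES

A *program* consists of functions $f_1,\dots,f_n$ on $\{0,1\}^n$ together with a linear order on the nodes $1,\dots,n$. Each $f_i$ has at most $k$ essential variables. As in [5], $x_i$ may be one of them.

Node $i$ is *unstable* at the state $x$ if $f_i(x)\ne x_i$, and *stable* otherwise. The state $x$ *reaches* $i$ if all nodes before $i$ are stable at $x$. It *stops at* $i$ if, in addition, $i$ is unstable. The output is then $x$ with its $i$th bit changed. If all nodes are stable, $x$ is *stationary* and is its own output.

A *query* is the choice of an input and the observation of its output. Two programs are *equivalent* if they have the same output on every input. To *synthesize* $P$ is to find a program equivalent to it.

**Example.** Take the network of [5, Figure 1], with $f_1=x_1\oplus x_2$ and $f_2=\neg x_1$, and put node 1 first. The transitions are $00\to01$, $01\to11$, $11\to01$ and $10\to10$. Only states with $x_2=0$ reach node 2, so replacing $f_2$ by $\neg x_1\vee x_2$ gives an equivalent program.

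**Proposition 2.1.** *Let $k\ge1$. A set of inputs whose outputs determine every program up to equivalence contains all $2^n$ states, even if the order is known.*

*Proof.* Use the order $1,\dots,n$ and fix a state $a$. For $i<n$ let $f_i$ be the constant $a_i$. Let $f_n$ be either $x_n$ or the constant $\neg a_n$. The two programs have different outputs only on the input $a$. $\square$

## 3. REPRESENTATION BY POLYNOMIALS AND CIRCUITS

For the upper bounds we write Boolean functions as polynomials over $\mathbb F_2$. Put $N=\sum_{j\le k}\binom nj$. Let $\varphi(x)\in\mathbb F_2^N$ list the values at $x$ of all multilinear monomials of degree at most $k$, including the constant 1. Each $f_i$ has degree at most $k$, and every polynomial of degree at most $k$ is a linear function of $\varphi(x)$. This gives the following fact.

**Span property.** *A polynomial of degree at most $k$ that vanishes on a set $Y$ of states also vanishes at every $x$ with $\varphi(x)\in\operatorname{span}\varphi(Y)$.*

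For the lower bounds we assume $k\ge2$ and build networks from three kinds of nodes.

- A *data node* has $f_i=x_i$, so it never changes.
- The function of a *probe* is either 0 or a product of $k$ data variables.
- The *control nodes* represent a circuit $C$ with gates of fan-in at most two, whose inputs are the data nodes and the probes.

There is one control node for each gate, and its function is that gate applied to the nodes feeding it. These nodes come first, in topological order. They are followed by a control node $z$ with $f_z=x_z\oplus x_o\oplus1$, where $o$ is the output gate. All data nodes and probes come later.

Call a state *admissible* if every control node is stable. This happens exactly when all gates carry their correct values and $C$ accepts. The output on an inadmissible state depends neither on the functions of the probes nor on their relative order. Unused data nodes can be added to bring the number of nodes up to $n$.

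Our circuits are assembled from conjunctions, disjunctions, implications and tests that at most one node in a list has value 1. Each of these has size linear in its number of inputs.

## 4. RELATED WORK

Synthesizing a synchronous program from preselected inputs amounts to learning functions of $k$ variables non-adaptively. Damaschke [6] showed that $O(\log n)$ inputs suffice for fixed $k$, and Bshouty and Costa [4] obtained the bound $O(k2^k\log n)$. These results improve on the count in [5], but they need the value of every $f_i$ at every input.

Priorities among asynchronous transitions are used in the modeling of genetic networks, for instance by Fauré et al. [7]. Karlebach [12] gives methods for fitting asynchronous networks to given data. We know of no earlier bounds on $\mathfrak U(n,k)$ or $\mathfrak K(n,k)$.

The closest query model is the trial-and-error model of Bei, Chen and Zhang [3], developed further by Ivanyos et al. [11]. There one seeks a solution of a hidden system of constraints, and a failed trial returns the index of an arbitrary violated constraint. For a formula with $m$ clauses in $n$ variables, [3] shows that $O(mn)$ trials suffice, and that this is optimal when $m=\Omega(n^2)$. Our constraints are the equations $f_i(x)=x_i$, the index returned is that of the first violated one, and we want to recover the answer for every input.

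Sets of examples that single out one candidate are the teaching sets of Goldman and Kearns [8]. General methods for turning such certificates into learning algorithms, as in Hegedüs [9], lose roughly the logarithm of the number of candidates. Here that logarithm is of order $n\log n$, so they do not give an exponent below $k+1$.

Three known ideas are used below.

- Proposition 5.1 applies the closure algorithm (see Helmbold, Sloan and Warmuth [10]) to each possible answer.
- Section 9 uses majority votes as in the halving algorithm (see Littlestone [13]).
- Lemma 7.1 is a version for $k$-tuples of the dense graphs with large induced matchings studied by Ruzsa and Szemerédi [14] and by Alon, Moitra and Sudakov [1]. Its proof combines Behrend's spheres [2] with the grouping of edges by midpoints used in [1].

## 5. THE NUMBER OF REQUIRED PAIRS FOR AN UNKNOWN ORDER

**Proposition 5.1.** *For $k\ge1$ we have $\mathfrak U(n,k)\le(n+1)N$.*

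*Proof.* A query has $n+1$ possible answers: it stops at one of the nodes or it is stationary. The states that stop at $i$ are the common zeros of $f_i+x_i+1$ and of the polynomials $f_j+x_j$ with $j$ before $i$. The stationary states are the common zeros of all the $f_j+x_j$.

Let $Y_a$ be the set of past queries with answer $a$. By the span property, every state $x$ with $\varphi(x)\in\operatorname{span}\varphi(Y_a)$ has answer $a$. As long as some $\varphi(x)$ lies in none of these $n+1$ spans, query $x$. Each query raises the dimension of one span. So after at most $(n+1)N$ queries all outputs are known. $\square$

For the lower bound we allow a stronger operation. An *extended experiment* at $x$ returns the whole cascading sequence of transitions that starts at $x$, and also those that start at the $n$ neighbors of $x$. In particular it contains the pairs from which [5] forms a Jacobian.

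**Proposition 5.2.** *There is an absolute constant $\gamma>0$ with the following property. Let $2\le k\le\gamma n$ and $m=\lfloor\gamma n/k\rfloor$. Suppose a randomized algorithm, not given the order, decides with probability at least $2/3$ whether a program has a stationary state. Then it makes at least $m^{k+1}/3$ extended experiments in the worst case.*

*Proof.* Take blocks $0,1,\dots,k$ of $m$ data nodes each, a second copy of every block, and $m$ probes. The circuit accepts when each block contains exactly one 1, each block equals its copy, and the vector of probes equals block 0. This takes $O(km)$ nodes, which is at most $n$ if $\gamma$ is small.

An admissible state has a *type* $(i,T)$. Here $i$ is the probe with value 1, and $T$ is the set of nodes with value 1 in blocks $1,\dots,k$. There are $m^{k+1}$ types, and states of different types differ in at least four data nodes.

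In the program $P_0$ every probe has the function 0. A state of type $(i,T)$ then stops at $i$, so $P_0$ has no stationary state. Obtain $P_{i,T}$ from $P_0$ by giving probe $i$ the function $\prod_{j\in T}x_j$ and moving it to the last position. States of type $(i,T)$ become stationary.

No other output changes. A state of type $(i,T')$ with $T'\neq T$ still stops at $i$. A state of type $(i',T')$ with $i'\ne i$ still stops at $i'$, because $i'$ precedes $i$.

Data nodes never change, so an extended experiment meets at most one type. If the algorithm makes at most $e$ experiments on $P_0$, some type $(i,T)$ is met with probability at most $e/m^{k+1}$. Unless this type is met, the algorithm runs identically on $P_0$ and $P_{i,T}$. Hence $e/m^{k+1}\ge1/3$. $\square$

## 6. VERIFYING A PROGRAM WITH A KNOWN ORDER

The last proof exhibits one program that is hard to tell from its alternatives. When the order is known, such an argument cannot give more than $N$.

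**Proposition 6.1.** *For each program $P$ there is a set $Y$ of at most $N$ states with the following property. Every program that has the same order as $P$, and the same outputs on $Y$, is equivalent to $P$.*

*Proof.* Let the order be $1,\dots,n$, and let $X_i$ be the set of states that reach $i$ in $P$. Then $X_n\subseteq\dots\subseteq X_1$. Choose states of $X_n$ whose images form a basis of $\operatorname{span}\varphi(X_n)$. Extend this basis using states of $X_{n-1}$, and continue down to $X_1$. Let $Y$ be the set of chosen states.

Suppose a program with functions $f_i'$ has the same outputs as $P$ on $Y$. Then $f_i'=f_i$ on $Y\cap X_i$. By the span property, $f_i'=f_i$ on all of $X_i$. This holds for every $i$, so the programs are equivalent. $\square$

From now on the order is known and $k\ge2$ is fixed. Implied constants may depend on $k$.

## 7. PACKING THE CANDIDATE FUNCTIONS

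A state that satisfies many monomials usually satisfies many more, formed by mixing their variables. We need a nearly complete collection of monomials for which this can be prevented.

**Lemma 7.1.** *For every $r\ge2$ there are a set $W$ of size $r\cdot2^{O(\sqrt{\log r})}$ and pairwise disjoint families $\Gamma_1,\dots,\Gamma_Q\subseteq W^k$, where $Q=r^{k-1}$ and $|\Gamma_q|=r$, with the following property.*

$(\ast)$ *Let $w$ belong to any of the families, and let $w^{(1)},\dots,w^{(k)}$ belong to a single family $\Gamma_q$. If $w_a=w^{(a)}_a$ for all $a$, then $w=w^{(1)}=\dots=w^{(k)}$.*

In particular, distinct tuples of one family differ in every coordinate.

*Proof.* Let $d$ be the least positive integer with $2^{d^2}\ge2r(d\,8^d)^{k-1}$. Put $W=\{1,\dots,2^d\}^d$ and $\ell=|W|=2^{d^2}$. Minimality of $d$ gives $\ell=r\cdot2^{O(\sqrt{\log r})}$.

For $w\in W^k$, the list of squared Euclidean distances $(\|w_1-w_a\|^2)_{2\le a\le k}$ takes at most $(d\,4^d)^{k-1}$ values. Keep only the tuples with the most frequent list. Their number is at least

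$$\ell^k/(d\,4^d)^{k-1}\ \ge\ 2r(2^d\ell)^{k-1}.$$

Sort these tuples into classes according to the list of sums $(w_1+w_a)_{2\le a\le k}$. There are at most $(2^d\ell)^{k-1}$ classes. Cut each class into families of size $r$, leaving out fewer than $r$ tuples per class. This gives at least $(2^d\ell)^{k-1}\ge r^{k-1}$ families, of which we keep $Q$.

To prove $(\ast)$, fix $a\ge2$ and write $u=w^{(1)}$ and $v=w^{(a)}$. Since $u_1+u_a=v_1+v_a$,

$$w_1-w_a=u_1-v_a=\tfrac12\big((u_1-u_a)+(v_1-v_a)\big).$$

The vectors $w_1-w_a$, $u_1-u_a$ and $v_1-v_a$ have equal length. By strict convexity, $u_1-u_a=v_1-v_a$, and hence $u_1=v_1$. Within a class a tuple is determined by its first coordinate, so $u=v$. Thus all the $w^{(a)}$ coincide, and they equal $w$. $\square$

## 8. THE NUMBER OF REQUIRED PAIRS FOR A KNOWN ORDER

**Theorem 8.1.** *Fix $k\ge2$. A deterministic algorithm that is given the order, and decides whether a program has a stationary state, needs at least*

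$$n^{k+\frac1{2k+2}}\cdot2^{-O(\sqrt{\log n})}$$

*I-O pairs in the worst case.*

The idea is as follows. A stationary state must cross $S^2$ successive groups of probes along one of $S^2$ tracks. Ruling out one track in one group costs about $b$ queries. A track can make up to $S$ detours, and searching for a detour costs about $Sb$ queries. The adversary can therefore absorb about $Sb$ queries in every group and still keep a track alive. The tracks share their monomials in a staggered way, so that only $3b$ monomials per group are needed. This gains a factor of order $S$ over the number of monomials.

*Proof.* Let $\gamma>0$ be a small constant depending on $k$, and let $n$ be large. Put $S=\lfloor\gamma n^{1/(2k+2)}\rfloor$ and $R=S^2$. Apply Lemma 7.1 with $r=3R$, and put

$$\beta=\lfloor\gamma n/|W|\rfloor,\qquad b=\beta^k,\qquad B=\lfloor Sb/2\rfloor.$$

Since $\beta=n^{k/(k+1)-o(1)}$ and $R\le n^{1/(k+1)}$, we have $b\ge2R$.

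**The network.** For each $a\le k$ and each $v\in W$, take a *block* $(a,v)$ of $\beta$ data nodes. A tuple $w\in\Gamma_q$ defines a *box* of family $q$. This is the set of the $b$ monomials that have one variable from each of the blocks $(1,w_1),\dots,(k,w_k)$. Distinct boxes are disjoint. A state *contains* a monomial if the monomial has value 1 at that state.

In family $q$, name $2R$ of the boxes $D_{q,1},\dots,D_{q,2R}$. Combine the other $S^2$ boxes into sets $U_{q,1},\dots,U_{q,S}$, each a union of $S$ boxes.

The probes are ordered by family, and within a family they are ordered into *periods* $t=1,\dots,R$. Period $t$ of family $q$ consists of the following probes, in this order:

- the *reserve* probes $u(q,t,s)$ for $s=1,\dots,S$, with *pool* $U_{q,s}$;
- the *regular* probes $p(q,t,j)$ for $j=1,\dots,R$, with pool $D_{q,t+j}$.

The function of a probe will be 0 or a monomial from its pool. Within a period the pools are disjoint.

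Finally, add one data node, called a *flag*, for each box and for each pair $(q,j)$ with $j\le R$. The circuit accepts when the following conditions hold.

- (A1) Exactly one pair $(q,j)$ is flagged. We call $q$ the *family* of the state and $j$ its *track*.
- (A2) Exactly one probe has value 1 in each period of family $q$, and none has value 1 in any other family. Each regular probe with value 1 has last index $j$.
- (A3) Only boxes of family $q$ are flagged, and at most one in each $U_{q,s}$. A box $D_{q,c}$ is flagged only if a regular probe with this pool has value 1.
- (A4) Each block contains at most one 1. It contains a 1 only if it is a block of a flagged box.

The network, including its control nodes, has $O(|W|\beta+QR^2)=O(\gamma n+R^{k+1})$ nodes. This is at most $n$ when $\gamma$ is small. By (A3), (A4) and $(\ast)$ we have:

$(\ast\ast)$ *An admissible state contains no monomial from an unflagged box, and at most one from each flagged box.*

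**The adversary.** The adversary answers according to a provisional program, in which all probes initially have the function 0. Each family has a *current* period, initially period 1. The probes of the current and later periods always have the function 0. By (A2), an admissible state of family $q$ therefore stops in the current period of $q$ or earlier. In particular the provisional program has no stationary state.

Call a monomial *free* for a probe if it lies in the pool of that probe, has not been given to any probe, and is contained in no past query that reached that probe.

Suppose that $t<R$, and that $B$ admissible queries of family $q$ have been answered while its period $t$ was current. The adversary then *closes* the period. Each of its probes receives a free monomial if it has one. Otherwise the probe keeps the function 0 and is said to *fail*. Period $t+1$ becomes current. By the definition of a free monomial, all earlier answers remain correct.

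Now consider the current period $t$ of a family $q$. Call a query *recent* if it is admissible, has family $q$, and was made while period $t$ was current. Assume there are at most $B$ recent queries.

Only a recent query can both reach a probe of this period and contain a monomial from its pool. Indeed, inadmissible queries stop at a control node, older queries of family $q$ stop in an earlier period, and queries of other families are covered by $(\ast\ast)$. Also, fewer than $R$ monomials of any pool have been given out, since each closed period uses at most one.

*Claim 1. Every reserve probe of the period has a free monomial.*

Its pool has $Sb$ members. By (A3) and $(\ast\ast)$, a query contains at most one of them. So fewer than $B+R\le Sb$ members are excluded.

*Claim 2. Fewer than $S$ regular probes of the period lack a free monomial.*

Suppose a recent query with track $j'$ reaches $p(q,t,j)$ and contains $\mu\in D_{q,t+j}$. The probe of period $t$ that has value 1 in this query is unstable, so it cannot precede $p(q,t,j)$. It is therefore regular, and $j'\ge j$. By $(\ast\ast)$, (A2) and (A3), some probe $p(q,t',j')$ with $t'+j'=t+j$ has value 1.

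If $j'>j$, then $t'<t$, so $p(q,t',j')$ is stable at the query. The query thus contains the monomial given to that probe. This monomial lies in $D_{q,t+j}$, so by $(\ast\ast)$ it equals $\mu$.

Hence each excluded member of the pool of $p(q,t,j)$ either has been given out or is contained in a recent query with track $j$. If no member is free, more than $b-R\ge b/2$ recent queries have track $j$. Since $B\le Sb/2$, this holds for fewer than $S$ values of $j$. The claim follows.

**A stationary state remains possible.** Suppose the algorithm halts after fewer than $QRB$ queries. Some family $q$ has received fewer than $RB$ admissible queries, so its current period $t$ has fewer than $B$ recent ones.

By Claim 1, choose a monomial $\mu$ that is free for $u(q,t,S)$. Give it to all the probes $u(q,t',S)$ with $t'\ge t$, and call the resulting program $P'$. No admissible query of family $q$ has passed period $t$, and no admissible query of another family contains $\mu$. So $P'$ agrees with every answer given.

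By Claim 2, fewer than $RS$ regular probes of family $q$ have failed. There are $R$ tracks, so on some track $j$ at most $S-1$ probes have failed. Select one probe in each period $t'$ of family $q$ as follows.

- If $t'<t$ and $p(q,t',j)$ did not fail, select it.
- If $t'<t$ and $p(q,t',j)$ failed, select $u(q,t',s)$, using a different $s\le S-1$ each time. This probe has a monomial by Claim 1.
- If $t'\ge t$, select $u(q,t',S)$.

Define a state $x$ by setting to 1 the selected probes, the variables of their monomials, the flags of the boxes of these monomials, and the flag $(q,j)$. Set all other probes and data nodes to 0, and give the gates their correct values.

Distinct selected monomials lie in distinct boxes of family $q$, with at most one in each $U_{q,s}$. By $(\ast)$ these boxes share no block. So $x$ is admissible.

Each selected probe is stable at $x$. The function of any other probe is 0 or a monomial different from the selected ones. By $(\ast\ast)$ it vanishes at $x$, so that probe is stable too. Hence $x$ is stationary in $P'$.

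The algorithm has not distinguished $P'$ from the provisional program, which has no stationary state. A correct algorithm therefore makes at least

$$QRB=\Omega(SR^k\beta^k)=\Omega\big(S\,n^k(R/|W|)^k\big)$$

queries. Since $R/|W|=2^{-O(\sqrt{\log n})}$, this is the stated bound. $\square$

## 9. AN ALGORITHM FOR A KNOWN ORDER

Let the order be $1,\dots,n$. Let $\mathcal C$ be the set of functions with at most $k$ essential variables, and put $M=|\mathcal C|\le2^{2^k}n^k$.

A query $x$ reveals $f_i(x)$ for each node $i$ that it reaches. Let $H_i$ be the set of members of $\mathcal C$ that agree with all revealed values of $f_i$. These sets are updated after every query. The programs consistent with the data correspond exactly to $H_1\times\dots\times H_n$. A state is *undecided* if two consistent programs give it different outputs. Let $\mathcal L$ be the set of undecided states. Synthesis is complete when $\mathcal L$ is empty.

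We measure a set of states by the expression patterns that occur in it. A *pattern* $V$ assigns values to a subset of the nodes, and $|V|$ denotes the size of that subset. Put

$$\theta=n^{-\frac{k-1}{k+1}},\qquad\delta=(\theta/2)^{k+1},\qquad\Phi(X)=\sum_V\theta^{|V|},$$

where the sum runs over the patterns that are restrictions of at least one state of $X$. The function $\Phi$ is monotone and subadditive. For nonempty $X$ we have $1\le\Phi(X)\le(1+2\theta)^n$.

**Lemma 9.1.** *Let $X$ be a set of states, $g$ any Boolean function, and $H$ a nonempty subset of $\mathcal C$. For $c\in H$ put $E(c)=\{x\in X:c(x)\ne g(x)\}$.*

*(a) If $\Phi(E(c))>\theta\,\Phi(X)$ for all $c\in H$, then some state lies in $E(c)$ for at least $\delta|H|$ members $c$ of $H$.*

*(b) If $\Phi(E(c))\le\tau$ for all $c\in H$, then the set $Z$ of states that lie in $E(c)$ for more than half of the members of $H$ satisfies $\Phi(Z)\le2\tau$.*

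*Proof.* (a) Let $A$ be the set of essential variables of $c$. Say that a pattern *exposes* $c$ if it is a restriction of a state of $E(c)$ and assigns values to all of $A$.

Every pattern counted in $\Phi(E(c))$ arises from an exposing pattern by erasing a subset of $A$. The patterns that expose $c$ therefore have total weight at least

$$(1+1/\theta)^{-k}\,\Phi(E(c))>2\delta\,\Phi(X).$$

By averaging, some pattern $V$ exposes at least $2\delta|H|$ members of $H$.

Each of these members is constant on the states that extend $V$, and at least half of them take the same value there. Choose a member $c$ from this half, and a state $x\in E(c)$ that extends $V$. Then $g(x)$ differs from the common value, so $x$ has the required property.

(b) A pattern counted in $\Phi(Z)$ is counted in $\Phi(E(c))$ for more than half of the members $c$. Hence $\frac12|H|\,\Phi(Z)\le|H|\,\tau$. $\square$

The algorithm runs in rounds until $\mathcal L$ is empty. A round maintains a shrinking set $X$ of states, a threshold $\tau$, and *predictions* $g_1,\dots,g_n$ of the functions. In terms of their current values, write

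$$X_i=\{x\in X:g_j(x)=x_j\text{ for all }j<i\},\qquad E_i(c)=\{x\in X_i:c(x)\neq g_i(x)\}.$$

A member $c$ of $H_i$ is *heavy* if $\Phi(E_i(c))>\tau$. The operation Discard$(j)$ removes from $X$ every state that lies in $E_j(c)$ for more than half of the members $c$ of $H_j$. Majorities are taken pointwise, with ties resolved as 0.

**Algorithm 1** (one round)

```
 1: X ← L;  τ ← θ·Φ(L)
 2: for i = 1 to n do
 3:    g_i ← majority of H_i
 4:    while H_i has heavy members do
 5:       query a state x given by Lemma 9.1(a) for X_i, g_i
             and the heavy members of H_i
 6:       if x stops at some j < i then Discard(j)
 7:       else if f_i(x) ≠ g_i(x) then g_i ← majority of H_i
 8: Y ← ∅
 9: for i = n down to 1 do
10:    while some x in X_i has φ(x) outside span φ(Y) do
11:       query x
12:       if x stops at some j < i then Discard(j) else add x to Y
```

Line 5 is possible because $X_i\subseteq\mathcal L$ at the start of the round, so that $\tau\ge\theta\,\Phi(X_i)$ throughout.

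**Theorem 9.2.** *For fixed $k\ge2$ we have $\mathfrak K(n,k)=O\big(n^{k+\frac2{k+1}}\log^2n\big)$.*

*Proof.* Put $\lambda=\sum_i\log_2|H_i|$. This quantity never increases and lies between 0 and $n\log_2M$. We show that each round substantially reduces either $\lambda$ or $\Phi(\mathcal L)$.

*Wrong predictions reduce $\lambda$.* Call a query a *surprise at $j$* if it leads to Discard$(j)$, or to a recomputation of $g_j$ in line 7. A *checkpoint* of $j$ is a moment just after $g_j$ is computed or Discard$(j)$ is executed.

At a checkpoint, at most half of $H_j$ disagrees with $g_j$ at any one state of $X_j$. The set $X_j$ can only shrink later in the round, since $g_1,\dots,g_{j-1}$ are already final. So if all of $H_j$ comes to disagree with $g_j$ at a state of $X_j$, then $|H_j|$ has at least halved since the last checkpoint of $j$. This happens at every surprise at $j$.

At the end of the round, call $j$ *faulty* if $E_j(f_j)$ is nonempty. When the loop in line 10 finishes for $i=j$, every state then in $Y$ reaches $j$, and $\varphi(X_j)\subseteq\operatorname{span}\varphi(Y)$. By the span property, all members of $H_j$ agree with $f_j$ on $X_j$. For a faulty $j$, the size of $H_j$ has therefore at least halved since the last checkpoint of $j$.

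Let $h$ be the number of surprises in the round plus the number of faulty nodes. For each node the halvings just described occur in disjoint time intervals. So the round lowers $\lambda$ by at least $h$.

*Few wrong predictions reduce $\Phi(\mathcal L)$.* Once the loop in line 4 has finished for node $j$, the set $H_j$ has no heavy members for the rest of the round. Thus $\Phi(E_j(f_j))\le\tau$. By Lemma 9.1(b), each Discard$(j)$ removes a set with $\Phi$ at most $2\tau$.

Suppose that $x$ is still in $X$ at the end of the round and lies in no $E_j(f_j)$. Let $i$ be the first node with $g_i(x)\ne x_i$, or let $i=n$ if there is none. For each $j\le i$ we have $x\in X_j$, so every member of $H_j$ takes the value $f_j(x)=g_j(x)$ at $x$. Hence $x$ is decided.

The new undecided set $\mathcal L'$ is therefore covered by the discarded sets and by the sets $E_j(f_j)$ of the faulty nodes. This gives

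$$\Phi(\mathcal L')\le2h\tau=2h\theta\,\Phi(\mathcal L).$$

*Counting rounds.* A round with $h\le1/(4\theta)$ halves $\Phi(\mathcal L)$. There are at most $1+n\log_2(1+2\theta)$ such rounds. By the bound on $\lambda$, there are at most $4\theta n\log_2M$ other rounds. The total is $O(\theta n\log n)$.

*Counting queries.* The whole run has at most $n\log_2M$ surprises. In each round at most $N$ queries are added to $Y$.

Every remaining query is made in line 5 and confirms $g_i(x)$, so it eliminates at least a fraction $\delta$ of the heavy members of $H_i$. No member becomes heavy while $g_i$ is unchanged. Each computation of $g_i$ is therefore followed by at most

$$1+\delta^{-1}\ln M=O(n^{k-1}\log n)$$

such queries. Predictions are computed $n$ times per round in line 3, and at most $n\log_2M$ times in all in line 7.

Since $\theta n=n^{2/(k+1)}$, the total number of queries is

$$O\big(\theta n\log n\cdot(N+n^k\log n)\big)=O\big(n^{k+\frac2{k+1}}\log^2n\big).\qquad\square$$

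## 10. RESULTS

Equivalent programs have the same stationary states, so the lower bounds for deciding their existence apply to synthesis. Propositions 5.1 and 5.2 and Theorems 8.1 and 9.2 give the following.

**Corollary 10.1.** *For fixed $k\ge2$, we have $\mathfrak U(n,k)=\Theta(n^{k+1})$ and*

$$n^{k+\frac1{2k+2}}\,2^{-O(\sqrt{\log n})}\ \le\ \mathfrak K(n,k)\ \le\ O\big(n^{k+\frac2{k+1}}\log^2n\big).$$

Table 1 compares the exponents for small $k$.

| $k$ | synchronous, method of [5] | known order, lower bound | known order, upper bound | unknown order |
|---|---|---|---|---|
| 2 | 1 | 2 + 1/6 | 2 + 2/3 | 3 |
| 3 | 2 | 3 + 1/8 | 3 + 1/2 | 4 |
| 4 | 2 | 4 + 1/10 | 4 + 2/5 | 5 |
| 5 | 3 | 5 + 1/12 | 5 + 1/3 | 6 |

TABLE 1. Exponent of $n$ in the number of I-O pairs for deterministic synthesis.

The bounds also apply to the non-deterministic view of asynchronicity described in [5], in which the black box may change any one unstable node. A fixed order is one way of making that choice, so Proposition 5.2 still holds. Conversely, run the procedure of Proposition 5.1. If $\varphi(x)$ lies in the span for the answer $i$, then $i$ is unstable at $x$. If it lies in the span for the answer "stationary", then $x$ is stationary. So $\Theta(n^{k+1})$ pairs are necessary and sufficient to determine the stationary states of such a black box in the worst case.

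## 11. FINAL REMARKS

We have not determined the exact growth of $\mathfrak K(n,k)$. The two bounds on the excess of its exponent over $k$ differ by a factor of four.

The adversary of Section 8 chooses the program in response to the queries, so Theorem 8.1 does not cover randomized algorithms that may err. For those, with a known order, we have only the lower bound $\Omega(n^k)$. It follows from the proof of Proposition 5.2 by always taking $i$ to be the last probe. It would be interesting to know whether randomization removes the fractional part of the exponent.

Our algorithms economize on experiments. As described, they inspect all $2^n$ states when choosing an input. The networks in the lower bounds are built for the purpose, and natural networks may be much easier to infer.

Finally, the difficulty comes from the fact that one unstable gene can hide another indefinitely. Suppose instead that the changing gene is drawn uniformly and independently among the unstable ones. Then repeating an input $O(n\log n)$ times reveals its synchronous output with high probability, and the methods of [4, 5, 6] apply again.
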